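# Learning Graphical Models from Unknown Dynamics: Forgetting in Place of Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn an Ising model, or a higher-order Markov random field, from one trajectory of a Markov chain that may mix very slowly. Existing mixing-free guarantees need a chain that changes one spin at a time and a learner who sees every change. We remove both requirements. The chain may be unknown, non-local, non-reversible and time-varying. Apart from preserving the model, it only has to *forget* a single flipped spin with probability $\kappa$ per step. We prove that ordinary pseudo-likelihood then recovers all couplings of a bounded-width Ising model on $n$ spins, to accuracy $\epsilon\ge n^{-1/2}$, from $O(n/(\kappa\epsilon^2))$ steps and any initial state. We also prove a matching lower bound for all estimators. At constant accuracy the optimal length is $\Theta((B+\log n)/\kappa)$, where $B$ bounds the Rényi divergence of the initial law from the model. The results apply to Swendsen–Wang dynamics, block and systematic-scan samplers, sparse snapshots of Glauber dynamics and, with a modified estimator, Kawasaki dynamics.

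## 1 Introduction

Most guarantees for learning graphical models assume independent samples [1, 2]. Data from a physical system or a simulation usually come from one run of a Markov chain instead, and at low temperature that run may never reach equilibrium. Bresler, Gamarnik and Shah [3] showed that slow mixing need not prevent learning. Their work and its successors [4, 5] observe every update attempt of Glauber dynamics. Gaitonde, Moitra and Mossel [6] need only the successful flips, for bounded-degree models and a class of reversible single-site chains.

Consider a learner who receives the saved configurations of a simulation. The sampler may flip whole clusters or alternate between several kinds of moves. Many updates may separate two saved states, and the learner may not know which sampler was used. The results above do not cover these data. The obvious approach is to treat the configurations as independent and maximize the pseudo-likelihood.

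Whether such an approach can be justified is a question raised in [6]. That paper considers reducing learning from dynamics to learning from metastable samples [7] by using time-spaced observations. It describes the reduction as highly challenging and likely to be suboptimal. It also leaves open how broad the class of learnable chains is, even among single-site chains, and whether the degree bound can be dropped.

We show that the obvious approach works under one local condition on the chain. Two copies started from configurations that differ in one spin must be able to meet in one step with probability $\kappa$. This holds at every temperature for standard samplers, and it is compatible with exponentially slow mixing. We need no degree bound.

We also show that this approach is minimax optimal when the chain is unknown. A cold start raises the required length from order $\log n$ to order $n$, and no estimator avoids this. The reason is that a reversible chain with $\kappa=1/2$ can imitate independent samples from a wrong model, with one coupling off by $\epsilon$, for $\Omega(n/\epsilon^2)$ steps.

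## 2 Preliminary

**Notation.** Let $\mathcal X=\{\pm1\}^n$ with $n\ge2$, and let $x_S=\prod_{i\in S}x_i$. We write $x^{\oplus i}$ for $x$ with spin $i$ flipped. The discrete derivative is $\partial_if(x)=x_i(f(x)-f(x^{\oplus i}))/2$. The letters $C,c$ denote positive absolute constants.

**Markov random fields.** A field of order $k\ge2$ and width at most $\lambda$ is a distribution
$$\pi(x)\propto e^{\psi(x)},\qquad \psi(x)=\sum_{1\le|S|\le k}\theta_Sx_S,\qquad \max_i\sum_{S\ni i}|\theta_S|\le\lambda .$$
We take $\lambda\ge1$. The local field $h_i=\partial_i\psi$ satisfies
$$\pi(x)/\pi(x^{\oplus i})=e^{2x_ih_i(x)}.\tag{1}$$
The case $k=2$ is the Ising model, with couplings $J_{ij}=\theta_{\{i,j\}}$.

The *graph* of $\pi$ joins $i$ and $j$ if some $S\supseteq\{i,j\}$ has $\theta_S\ne0$. The field is *$\alpha$-identifiable* if each edge lies in a set $S$ with $|\theta_S|\ge\alpha$ that is maximal among sets with nonzero coefficient.

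**Formal Learning Setup.** Protocol 1 describes the data.

> **Protocol 1: Learning from unknown dynamics.**
> 1. Nature fixes $\pi$, an initial law $\mu$, and Markov kernels $P_1,P_2,\ldots$
> 2. Nature draws $X_1\sim\mu$ and then $X_{t+1}\sim P_t(X_t,\cdot)$.
> 3. The learner receives $k$, $\lambda$ and $X_1,\ldots,X_T$.

We write $\widehat{\mathbb E}f=\frac1T\sum_{t=1}^Tf(X_t)$. The start is *$B$-warm* if $\sum_x\mu(x)^2/\pi(x)\le e^B$. By (1), $\pi(x)\ge(1+e^{2\lambda})^{-n}$ for all $x$. Hence **every start is $3\lambda n$-warm**, including every deterministic one.

## 3 Principled Learning from a Trajectory

The estimators below use only the empirical distribution of the trajectory. They do not need the kernels or the order of the observations.

**A. Learning Couplings.** For each $i$, compute the constrained pseudo-likelihood estimator [8, 2]
$$\hat h_i\in\arg\min_g\ \widehat{\mathbb E}\log\big(1+e^{-2x_ig(x)}\big).\tag{2}$$
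Here $g$ ranges over multilinear polynomials of degree at most $k-1$ in the spins other than $i$, with coefficient vector of $\ell_1$ norm at most $\lambda$. It suffices to solve this convex program to additive error $1/T$, which takes time polynomial in $n^k$, $\lambda$ and $T$. For $k=2$, let $\hat J_{ij}$ be the coefficient of $x_j$ in $\hat h_i$.

**B. Learning the Graph.** Given $\alpha$, declare $\{i,j\}$ an edge when
$$\widehat{\mathbb E}(\partial_j\hat h_i)^2\ \ge\ \frac{\alpha^2}{4(2e^{2\lambda})^{k-2}}.\tag{3}$$

**C. Learning under a Conservation Law.** Kawasaki dynamics conserves $\sum_ix_i$, so for it we replace flips by swaps. Let $k=2$ and $s_{ij}=(x_i-x_j)/2$. For each ordered pair $i\ne j$, minimize $\widehat{\mathbb E}\log(1+e^{-2s_{ij}g})$ over affine functions $g$ of the other $n-2$ spins, with coefficient $\ell_1$ norm at most $2\lambda$. Let $\hat g_{ij,a}$ be the fitted coefficient of $x_a$. Set
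$$\hat J_{ia}=\frac{\sum_{j,b}w_{ijab}\,(\hat g_{ij,a}-\hat g_{ij,b})}{\sum_{j,b}w_{ijab}},\qquad w_{ijab}=\widehat{\mathbb E}[s_{ij}^2s_{ab}^2].\tag{4}$$
The sums run over $j,b$ such that $i,j,a,b$ are distinct.

## 4 Theoretical Analysis of Learning from a Trajectory

### 4.1 Theoretical Setup and Assumptions

**Assumption 1 (Invariance).** $\pi P_t=\pi$ for every $t$.

Let $\sigma$ be an involution of the state space and let $\kappa\in(0,1]$. We say that $\sigma$ is *$\kappa$-forgotten* if
$$\|P_t(x,\cdot)-P_t(\sigma x,\cdot)\|_{\rm TV}\le1-\kappa\qquad\text{for all }t\text{ and }x.$$

**Assumption 2 (Local Forgetting).** Every flip $x\mapsto x^{\oplus i}$ is $\kappa$-forgotten.

Doeblin's condition asks for this overlap between all pairs of states, and it forces fast mixing. Assumption 2 asks for it only between neighbours. For example, Glauber dynamics satisfies it with $\kappa=1/n$, however small its spectral gap.

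Define $A_\sigma f(x)$ as the $\pi$-weighted average of $f$ over the orbit $\{x,\sigma x\}$. Our main tool says that a trajectory respects these local conditional laws, even when it stays far from $\pi$.

**Lemma 1 (Local Equilibrium).** *Let $\pi$ be a positive distribution on any finite set. Suppose that Assumption 1 holds, the start is $B$-warm, and $\sigma$ is $\kappa$-forgotten. Then every function $u>0$ with $A_\sigma u\le1$ satisfies*
$$\mathbb E\prod_{t=1}^T\Big(1-\kappa+\frac{\kappa}{u(X_t)}\Big)^{-1/2}\le e^{B/2}.$$
*Consequently, with probability at least $1-\delta$,*
$$\widehat{\mathbb E}\Big[1-\frac1u\Big]\le\frac{B+2\log(1/\delta)}{\kappa T}.$$

### 4.2 Theoretical Results

All proofs are in Appendix A. Throughout, $\epsilon,\alpha,\delta\in(0,1)$.

**Theorem 1 (Ising Result).** *Let $\pi$ be an Ising model of width at most $\lambda$. Suppose that Assumptions 1 and 2 hold and the start is $B$-warm. If*
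$$T\ge\frac{e^{C\lambda}}{\kappa\epsilon^2}\left(B+\min\Big\{\frac{\log n}{\epsilon^2},\ n\log\Big(2+\frac1{n\epsilon^2}\Big)\Big\}+\log\frac1\delta\right),\tag{5}$$
*then with probability at least $1-\delta$ the estimator (2) satisfies $\max_{i\ne j}|\hat J_{ij}-J_{ij}|\le\epsilon$.*

**Theorem 2 (Higher-Order Result).** *Let $\pi$ be an $\alpha$-identifiable field of order $k$ and width at most $\lambda$. Under the same assumptions, rule (3) recovers its graph with probability at least $1-\delta$ when*
$$T\ge\frac{e^{Ck\lambda}}{\kappa\alpha^2}\Big(B+\frac{\log n}{\alpha^2}+\log\frac1\delta\Big).$$

**Theorem 3 (Conservative Result).** *Let $\pi$ be an Ising model of width at most $\lambda$, conditioned on a value of $\sum_ix_i$ that leaves at least $\beta n\ge4$ spins of each sign. Suppose that Assumption 1 holds on this slice, the start is $B$-warm, and every swap of two coordinates is $\kappa$-forgotten. If (5) holds with $\beta\epsilon$ in place of $\epsilon$, then with probability at least $1-\delta$ the estimator (4) satisfies*
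$$\max_{i\ne a}|\hat J_{ia}-J_{ia}|\le\epsilon+\frac{12\lambda}{\beta^2n}.$$

An error of order $1/n$ is unavoidable here, because adding $1/n$ to all couplings leaves the conditioned model unchanged.

**Theorem 4 (Lower Bound).** *There are absolute constants $\lambda_0,n_0,c$ such that the following holds for $n\ge n_0$, $1/n\le\epsilon\le1/10$, $0<\kappa\le1/2$ and $0\le B\le n$. Suppose an estimator attains $\max_{i\ne j}|\hat J_{ij}-J_{ij}|\le\epsilon$ with probability at least $2/3$ for*

- *every Ising model of width at most $\lambda_0$ and degree at most $60$,*
- *every time-homogeneous reversible chain satisfying Assumptions 1 and 2, and*
- *every $B$-warm start.*

*Then*
$$T\ge c\,\frac{B+\log n}{\kappa\epsilon^2}.$$
*The same bound holds for recovering the graph of a $3\epsilon$-identifiable model.*

**Discussion of Trade-Offs.** Fix a width $\lambda\ge\lambda_0$ and a success probability of $2/3$. Theorems 1 and 4 determine the minimax length up to constant factors in two regimes:
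$$\Theta\Big(\frac{n}{\kappa\epsilon^2}\Big)\ \text{ for an arbitrary start and } n^{-1/2}\le\epsilon\le\tfrac1{10},$$
$$\Theta\Big(\frac{B+\log n}{\kappa}\Big)\ \text{ for a $B$-warm start, } B\le n,\text{ and fixed }\epsilon\le\tfrac1{10}.$$
When $B=O(\log n)$, Theorem 1 needs $1/\kappa$ times the $e^{O(\lambda)}\epsilon^{-4}\log n$ independent samples used in [1, 2]. Slow mixing therefore adds nothing to this bound. The cost comes from the initial divergence $B$, which a chain can spend at rate about $\kappa\epsilon^2$ per step to sustain a bias of size $\epsilon$.

## 5 Examples and Discussion

The table applies Theorem 1 with $\lambda$, $\epsilon$ and $\delta$ fixed. "Warm" means $B=O(\log n)$. The values of $\kappa$ are verified in Appendix A.6.

| One observed step | $\kappa$ at least | Steps, any start | Steps, warm start |
|---|---|---|---|
| Swendsen–Wang, with any signs and fields | $e^{-2\lambda}$ | $O(n)$ | $O(\log n)$ |
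| Single-cluster (Wolff) heat-bath update | $e^{-2\lambda}/n$ | $O(n^2)$ | $O(n\log n)$ |
| Systematic Gibbs sweep | $e^{-2\lambda}$ | $O(n)$ | $O(\log n)$ |
| Heat-bath update of a random block containing each site with probability $\ge r$ | $r$ | $O(n/r)$ | $O(r^{-1}\log n)$ |
| Continuous-time Glauber dynamics for time $\Delta\ge1$ | $\frac{1-e^{-(1+\lambda)\Delta}}{1+\lambda}$ | $O(n)$ | $O(\log n)$ |
| Any invariant single-flip process with rates in $[r,1]$, for time $1/n$ | $r/(en)$ | $O(n^2/r)$ | $O(r^{-1}n\log n)$ |

Total variation contracts under Markov kernels. So each row remains valid if the step is followed by an arbitrary $\pi$-invariant kernel before the next observation.

The last row permits rates that depend on the entire configuration. It gives degree-free learning from flips alone in continuous time $O(n/r)$ from any start, and $O(r^{-1}\log n)$ from a warm start. For the bounded-degree models and particular chains treated in [6], their logarithmic time from an arbitrary start has better dependence on $n$.

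Heat-bath Kawasaki dynamics on uniformly random pairs satisfies the hypothesis of Theorem 3 with $\kappa=2/n^2$.

## 6 Conclusion and Limitations

Pseudo-likelihood learns a bounded-width model from any invariant chain that forgets single flips, and its trajectory length is optimal over this class in the two regimes above.

Three questions remain. For warm starts and small $\epsilon$, our upper and lower bounds can differ by a factor of $\epsilon^{-2}$. The lower bound uses a large constant width and specially built non-local chains, so it does not rule out logarithmic length from a cold start for a specific sampler such as Swendsen–Wang. Finally, the kernels may vary with time, but they may not be selected using the earlier history.

# Appendix

## A Theoretical Analysis with Local Forgetting

| Notation | Description |
|---|---|
| $\lVert f\rVert$ | norm in $L^2(\pi)$ |
| $A_\sigma f$ | conditional expectation of $f$ under $\pi$, given the orbit of $\sigma$ |
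| $P^\dagger f(y)$ | $\sum_x\pi(x)P(x,y)f(x)/\pi(y)$, the action of $P$ on densities |
| $\widehat{\mathbb E}$ | average over $X_1,\ldots,X_T$ |

Sections A.1 and A.2 hold on any finite state space with $\pi>0$.

### A.1 Properties of Forgetting

**Lemma 2 (Partial Contraction).** *If $\pi P=\pi$ and $\sigma$ is $\kappa$-forgotten by $P$, then for every $f$,*
$$\|P^\dagger f\|^2\le(1-\kappa)\|f\|^2+\kappa\|A_\sigma f\|^2.$$

*Proof.* For an orbit $O$, the measure $\min_{x\in O}P(x,\cdot)$ has mass at least $\kappa$. Its normalization $\nu_O$ satisfies $P(x,\cdot)\ge\kappa\nu_O$ for $x\in O$. Write $O(x)$ for the orbit of $x$. Then
$$\pi(y)P^\dagger f(y)=\sum_O\kappa\pi(O)\nu_O(y)\,A_\sigma f(O)+\sum_x\pi(x)\big[P(x,y)-\kappa\nu_{O(x)}(y)\big]f(x).$$
The coefficients of $A_\sigma f(O)$ and $f(x)$ are nonnegative, and by invariance they sum to $\pi(y)$. Jensen's inequality therefore bounds $\pi(y)(P^\dagger f(y))^2$ by the same expression with $A_\sigma f(O)$ and $f(x)$ squared. Summing over $y$ gives the claim. ∎

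*Proof of Lemma 1.* Let $w=(1-\kappa+\kappa/u)^{-1/2}$. For any $g$, Cauchy–Schwarz gives
$$(A_\sigma g)^2\le A_\sigma u\cdot A_\sigma(g^2/u)\le A_\sigma(g^2/u).$$
Applying this and Lemma 2 to $g=wf$, we get
$$\|P_t^\dagger(wf)\|^2\le\mathbb E_\pi\big[(1-\kappa+\kappa/u)w^2f^2\big]=\|f\|^2.$$

Set $f_1=\mu/\pi$ and $f_{t+1}=P_t^\dagger(wf_t)$. By induction,
$$\pi(y)f_{t+1}(y)=\mathbb E\Big[\mathbf 1\{X_{t+1}=y\}\prod_{t'\le t}w(X_{t'})\Big].$$
Hence
$$\mathbb E\prod_{t\le T}w(X_t)=\mathbb E_\pi f_{T+1}\le\|f_{T+1}\|\le\|f_1\|\le e^{B/2}.$$

By Markov's inequality, $\sum_t\log w(X_t)\le B/2+\log(1/\delta)$ with probability at least $1-\delta$. The bound $\log(1+z)\le z$ gives $\log w\ge\frac\kappa2(1-1/u)$, which proves the second claim. ∎

### A.2 General Results

Fix features $\phi_1,\ldots,\phi_p$ with values in $[-1,1]$, and let $\mathcal F=\{\sum_ja_j\phi_j:\|a\|_1\le1\}$. For an integer $m\ge1$, let $\mathcal N$ be the set of averages of $m$ signed features, with repetition allowed. Then
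$$\log|\mathcal N|\le\log\binom{2p+m}{m}\le\min\Big\{m\log(2p+1),\ 2p\log\Big(e+\frac{em}{2p}\Big)\Big\}.\tag{6}$$

We use Maurey's sampling argument [16]. Each $f\in\mathcal F$ is a convex combination of the signed features. Averaging $m$ independent draws from that combination gives a random $\tilde f\in\mathcal N$ such that, pointwise,
$$\mathbb E\tilde f=f,\qquad f^2\le\mathbb E\tilde f^2\le f^2+1/m.\tag{7}$$

For the next two lemmas, assume the hypotheses of Lemma 1 and
$$T\ge\frac m\kappa\Big(B+2\log\binom{2p+m}m+2\log\frac1{\delta'}\Big).\tag{8}$$
Suppose we assign to each $\tilde f\in\mathcal N$ a function $u>0$ with $A_\sigma u\le1$. By Lemma 1 and a union bound, with probability at least $1-\delta'$ all of these functions satisfy
$$\widehat{\mathbb E}[1-1/u]\le1/m.\tag{9}$$

**Lemma 3 (Differences).** *Suppose $\pi(\sigma x)\le e^{2\Lambda}\pi(x)$ for all $x$. With probability at least $1-\delta'$, every $f\in\mathcal F$ satisfies*
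$$\widehat{\mathbb E}\Big(\frac{f-f\circ\sigma}2\Big)^2\le e^{2\Lambda}\Big(2\widehat{\mathbb E}f^2+\frac4m\Big).$$

*Proof.* For $\tilde f\in\mathcal N$, put $g=\tilde f^2\in[0,1]$ and
$$u=\frac{(1+g)^{-1}}{A_\sigma[(1+g)^{-1}]}.$$
Then $A_\sigma u=1$. Since $(1+g)^{-1}\le1-g/2$,
$$1/u\le(1+g)(1-A_\sigma g/2)\le1+g-A_\sigma g/2.$$
So (9) gives $\widehat{\mathbb E}A_\sigma(\tilde f^2)\le2\widehat{\mathbb E}\tilde f^2+2/m$ throughout $\mathcal N$. Averaging with (7) gives $\widehat{\mathbb E}A_\sigma(f^2)\le2\widehat{\mathbb E}f^2+4/m$ throughout $\mathcal F$.

On a two-point orbit, the conditional probabilities $v$ and $1-v$ satisfy $4v(1-v)\ge\cosh^{-2}\Lambda\ge e^{-2\Lambda}$. A second moment is at least the variance, so
$$A_\sigma(f^2)\ge v(1-v)(f-f\circ\sigma)^2\ge e^{-2\Lambda}\Big(\frac{f-f\circ\sigma}2\Big)^2.$$
The resulting inequality is trivial at fixed points of $\sigma$. ∎

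**Lemma 4 (Regression).** *Suppose the features are $\sigma$-invariant. Let $s$ take values in $\{-1,0,1\}$ and satisfy $s\circ\sigma=-s$. Suppose that*
$$\pi(x)/\pi(\sigma x)=e^{2s(x)h(x)}$$
*for some $h\in\Lambda\mathcal F$, where $\Lambda\ge1$. Let $\hat h$ minimize $\widehat{\mathbb E}\log(1+e^{-2sg})$ over $g\in\Lambda\mathcal F$ to within $1/m$. With probability at least $1-\delta'$, the function $f=(\hat h-h)/(2\Lambda)\in\mathcal F$ satisfies*
$$\widehat{\mathbb E}[s^2f^2]\le34e^{4\Lambda}/m.$$

*Proof.* Let $\xi=s-s^2\tanh h$. Then $|\xi|\le2|s|$. On an orbit with $s\neq0$ we have $A_\sigma s=\tanh h$, so $A_\sigma\xi=0$ everywhere. Put $\gamma=e^{-2\Lambda}$ and $\eta=\gamma/16$.

For $\tilde f\in\mathcal N$, take $u=1+\eta\xi\tilde f\ge1/2$. Since $\tilde f$ is $\sigma$-invariant, $A_\sigma u=1$. For $z\ge-1/2$ we have $1-1/(1+z)\ge z-2z^2$. So (9) yields
$$\eta\,\widehat{\mathbb E}[\xi\tilde f]\le8\eta^2\,\widehat{\mathbb E}[s^2\tilde f^2]+1/m\qquad\text{for all }\tilde f\in\mathcal N.$$
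Fix a trajectory on which this holds, and apply (7) to $f$. With $D=\widehat{\mathbb E}[s^2f^2]$, we obtain
$$\widehat{\mathbb E}[\xi f]\le\frac{\gamma D}2+\frac\gamma{2m}+\frac{16}{\gamma m}.\tag{10}$$

The map $z\mapsto\log(1+e^{-2sz})$ has derivative $-\xi$ at $z=h$. Its second derivative on $[-\Lambda,\Lambda]$ is at least $\gamma s^2$. Approximate optimality therefore gives
$$1/m\ge-2\Lambda\widehat{\mathbb E}[\xi f]+2\Lambda^2\gamma D.$$
As $\Lambda\ge1$, this implies $\gamma D\le\widehat{\mathbb E}[\xi f]+1/(2m)$. Substituting (10) gives $D\le(1+\gamma^{-1}+32\gamma^{-2})/m\le34\gamma^{-2}/m$. ∎

Condition (8) implies $T\ge m$, so an optimization error of $1/T$ is allowed.

### A.3 Learning Couplings and Graphs

For each flip $i$, apply Lemma 4 with $s=x_i$, $\Lambda=\lambda$, and the monomials used in (2). Its hypothesis is (1). For each flip $j$, apply Lemma 3 with $\Lambda=\lambda$ and all monomials of degree at most $k-1$. This second class $\mathcal F$ is closed under every $\partial_j$.

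Take $\delta'=\delta/(2n)$ and $p=(n+1)^{k-1}$ in (8). With probability at least $1-\delta$, all $2n$ conclusions hold. Combining them gives, for every $i\ne j$,
$$\widehat{\mathbb E}\Big(\frac{\partial_j\hat h_i-\partial_jh_i}{2\lambda}\Big)^2\le e^{2\lambda}\,\frac{68e^{4\lambda}+4}m\le\frac{72e^{6\lambda}}m.\tag{11}$$

*Proof of Theorem 1.* For $k=2$, the numerator on the left of (11) is the constant $\hat J_{ij}-J_{ij}$. Take $m=\lceil288\lambda^2e^{6\lambda}/\epsilon^2\rceil$. By (6), condition (5) implies (8) for a large enough $C$. ∎

*Proof of Theorem 2.* Put $K=2e^{2\lambda}$ and $\tau=\alpha^2/(4\lambda^2K^{k-2})$, and take $m=\lceil1152e^{6\lambda}/\tau\rceil$. The first bound in (6) shows that the stated length implies (8). The right side of (11) is at most $\tau/16$.

Lemma 3 implies that for all $f\in\mathcal F$ and all $l$,
$$\widehat{\mathbb E}(\partial_lf)^2+4/m\le K\big(\widehat{\mathbb E}f^2+4/m\big).\tag{12}$$
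Let $g=\partial_jh_i/(2\lambda)\in\mathcal F$. If $\{i,j\}$ is not an edge, then $g=0$. If it is an edge, choose a maximal $S\supseteq\{i,j\}$ with $|\theta_S|\ge\alpha$. Differentiating $g$ in the coordinates of $S\setminus\{i,j\}$ gives the constant $\theta_S/(2\lambda)$. At most $k-2$ applications of (12) give $\widehat{\mathbb E}g^2\ge\tau-4/m\ge0.81\tau$.

By the triangle inequality, the empirical $L^2$ norm of $\partial_j\hat h_i/(2\lambda)$ is at most $0.25\sqrt\tau$ for a non-edge and at least $0.65\sqrt\tau$ for an edge. Rule (3) thresholds this norm at $0.5\sqrt\tau$. ∎

### A.4 Learning under a Conservation Law

*Proof of Theorem 3.* Let $\sigma_{ij}$ swap coordinates $i$ and $j$. Then
$$\frac{\pi(x)}{\pi(\sigma_{ij}x)}=e^{2s_{ij}(x)g_{ij}(x)},\qquad g_{ij}(x)=\theta_{\{i\}}-\theta_{\{j\}}+\sum_{a\ne i,j}(J_{ia}-J_{ja})x_a .$$
The coefficients of $g_{ij}$ have $\ell_1$ norm at most $2\lambda$. Let $f=(\hat g_{ij}-g_{ij})/(4\lambda)$, and let $f_a$ be its coefficient of $x_a$. Lemma 4 with $\Lambda=2\lambda$ gives $\widehat{\mathbb E}[s_{ij}^2f^2]\le34e^{8\lambda}/m$.

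For distinct $a,b\notin\{i,j\}$, apply Lemma 3 to $\sigma_{ab}$ with $\Lambda=2\lambda$ and the features $s_{ij}$ and $s_{ij}x_l$, $l\ne i,j$. The half-difference of $s_{ij}f$ under $\sigma_{ab}$ is $s_{ij}s_{ab}(f_a-f_b)$. Hence
$$w_{ijab}(f_a-f_b)^2\le72e^{12\lambda}/m.\tag{13}$$
There are at most $2n^4$ applications of the two lemmas, so we take $\delta'=\delta/(2n^4)$.

Fix $i\ne a$. Each configuration has at least $(\beta n-1)(\beta n-2)$ admissible pairs $(j,b)$ with $s_{ij}s_{ab}\ne0$. Thus the denominator of (4) is at least $\beta^2n^2/4$.

The quantity estimated by $\hat g_{ij,a}-\hat g_{ij,b}$ is $J_{ia}-J_{ja}-J_{ib}+J_{jb}$. We have $w_{ijab}\le1$ and $\sum_{j,b}(|J_{ja}|+|J_{ib}|+|J_{jb}|)\le3\lambda n$. So the last three couplings contribute at most $12\lambda/(\beta^2n)$ to (4).

By Cauchy–Schwarz and (13), the estimation errors contribute at most $4\lambda\sqrt{288e^{12\lambda}/(\beta^2m)}$. Take $m=\lceil4608\lambda^2e^{12\lambda}/(\beta\epsilon)^2\rceil$. Condition (8) then follows from the stated length and (6). ∎

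### A.5 Lower Bound

Put $\theta=3\epsilon\in[3/n,3/10]$, $q=e^{-2\theta}$ and $\omega=e^{-n/20}$. All $o(1)$ terms tend to zero as $n\to\infty$, uniformly in the other parameters.

Lemma 7 in Appendix A.7 supplies an Ising model $\rho$ on $n-2$ spins and a set $\mathcal G$ of configurations. Let $\mathcal G^+$ consist of $\mathcal G$ and its neighbours in the hypercube. Call the connected components of $\mathcal G^+$ *cells*. The lemma guarantees that
$$\rho(\mathcal G)\ge1-\omega,\qquad\text{and every cell has $\rho$-mass at most }\omega.\tag{14}$$

Write $x=(x_1,x_2,y)$ and $z(x)=\mathbf 1\{x_1\ne x_2\}$. Define
$$\pi_0(x)=\tfrac14\rho(y),\qquad\pi_1(x)=\pi_0(x)\,\frac{2q^{z(x)}}{1+q}.$$
These Ising models differ only in $J_{12}$, which equals $0$ and $\theta$ respectively.

**Lemma 5 (Imitation).** *Let $2\log n\le B\le n$. There are an integer $N\ge B/(4000\theta^2)$ and a random pair $(Q,\mu)$ with the following properties.*

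1. *In every realization, $Q$ is reversible for $\pi_1$, every flip is $\frac12$-forgotten by $Q$, and $\mu$ is $B$-warm for $\pi_1$.*
2. *Averaged over $(Q,\mu)$, the law of the first $N$ states is within $o(1)$ of $\pi_0^{\otimes N}$ in total variation.*

*Proof.* **Step 1: the chain.** Give each cell an independent level $\ell$ with $\Pr(\ell=j)=(1-q)q^j$ for $j\ge0$. For $y\in\mathcal G^+$, let the height $g(x)$ be $z(x)$ plus the level of the cell of $y$. Define a distribution $R(x,\cdot)$ on the labels $\{0,1,2,\ldots\}\cup\{\bot\}$ as follows.

- If $y\in\mathcal G$, it is uniform on $\{g(x),g(x)+1\}$.
- If $y\notin\mathcal G^+$, it is the point mass at $\bot$.
- If $y\in\mathcal G^+\setminus\mathcal G$, it is the equal mixture of these two distributions.

Let $M(a)=\sum_x\pi_1(x)R(x,a)$. The chain draws a label and then resamples the state given that label:
$$Q(x,x')=\sum_{a:\,M(a)>0}R(x,a)\,\frac{\pi_1(x')R(x',a)}{M(a)}.$$
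The product $\pi_1(x)Q(x,x')$ is symmetric, so $Q$ is reversible.

To check forgetting, it suffices to show that the label distributions of neighbouring states overlap in mass at least $1/2$. Flipping $x_1$ or $x_2$ keeps $y$ fixed and changes the height, when defined, by one. This leaves overlap at least $1/2$. Now flip a coordinate of $y$. If both values of $y$ are in $\mathcal G^+$, they lie in the same cell, so the heights agree and the overlap is at least $1/2$. Otherwise neither value is in $\mathcal G$, and both distributions give $\bot$ mass at least $1/2$.

**Step 2: averaging over levels.** For $y\in\mathcal G^+$ and $j\ge1$,
$$\pi_1(x)\Pr(g(x)=j)=\pi_0(x)\frac{2q^{z(x)}}{1+q}(1-q)q^{j-z(x)}=\pi_0(x)\,\frac{2(1-q)}{1+q}\,q^j.\tag{15}$$
The dependence on $z(x)$ has cancelled. Let $\bar M(a)=(1-q)q^{a-1}$. For $a\ge2$, summing (15) over $j\in\{a-1,a\}$ and over $x$ gives
$$\rho(\mathcal G)\bar M(a)\le\mathbb EM(a)\le\bar M(a).\tag{16}$$

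Let $W$ be the random walk on $\mathbb Z$ whose increment is a Bernoulli$(1/2)$ variable minus an independent Bernoulli$(1/(1+q))$ variable. The increment has mean $-\frac12\tanh\theta$ and variance at most $1/2$. For $y\in\mathcal G$, integer $a\ge2$ and any integer $a'$, (15) also gives
$$\pi_1(x)\,\mathbb E[R(x,a)R(x,a')]=\pi_0(x)\,\bar M(a)\,W(a,a').\tag{17}$$

**Step 3: the start.** Set
$$b=B/1000,\qquad L=\lfloor b/\theta\rfloor,\qquad N=\lfloor L/(2\theta)\rfloor,\qquad M_0=\theta e^{-4b}.$$
Since $B\ge2\log n$, we have $L\theta\to\infty$. For large $n$, we have $b/(4\theta^2)\le N\le n^3$ and $M_0\ge e^{-n/250}/n$. Since $1-q\ge\theta$, we also have $\bar M(a)\ge M_0$ for $2\le a\le2L$.

Start the chain from $\mu(x)=\pi_1(x)R(x,L)/M(L)$, or from $\pi_1$ if $M(L)=0$. The variable $M(L)$ is a sum of independent contributions from the cells, each between zero and the mass of its cell. By (14), its variance is at most $\omega$. Chebyshev's inequality and (16) give
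$$\Pr\big(M(L)<M_0/4\big)\le16\omega/M_0^2=o(1).$$
Outside this event, $\mu/\pi_1\le4/M_0\le2ne^{B/250}\le e^B$, so $\mu$ is $B$-warm. Replacing $\mu$ by $\pi_1$ on the exceptional event gives property 1, and it changes the averaged trajectory law by $o(1)$. It therefore suffices to prove property 2 before this replacement.

**Step 4: the law of a path.** Consider states $x^1,\ldots,x^N$ and labels $a_1=L,a_2,\ldots,a_{N+1}$. Call this path *regular* if the $y$-parts of its states lie in $\mathcal G$ and in distinct cells, and all its labels are integers in $[2,2L]$. Given the levels, its probability is at least
$$\prod_{t=1}^N\frac{\pi_1(x^t)R(x^t,a_t)R(x^t,a_{t+1})}{M(a_t)},$$
where the product is read as zero if a numerator vanishes.

Fix a regular path and condition on the levels of its $N$ cells. This fixes the numerators. If they are all positive, then so are the denominators. By (14) and (16), the conditional mean of $M(a_t)$ is at most $\bar M(a_t)+N\omega$.

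The map $(m_1,\ldots,m_N)\mapsto\prod_tm_t^{-1}$ is convex on the positive orthant and decreasing in each coordinate. So Jensen's inequality gives a lower bound in which each $M(a_t)$ is replaced by $\bar M(a_t)+N\omega$. Now average over the $N$ independent levels and use (17). The averaged probability of the path is at least
$$\Big(1+\frac{N\omega}{M_0}\Big)^{-N}\prod_{t=1}^N\pi_0(x^t)\,W(a_t,a_{t+1}).\tag{18}$$
The prefactor is $1-o(1)$, because $N^2\omega/M_0=o(1)$.

The product in (18) is the probability of the path under a reference law. Under this law the states are independent draws from $\pi_0$, and the labels form an independent $W$-walk from $L$. We show that the reference path is regular with probability $1-o(1)$.

By (14), the states violate regularity with probability at most $N\omega+N^2\omega$. The total drift of the walk is at most $N\theta/2\le L/4$ in absolute value. By Kolmogorov's maximal inequality, the walk ever deviates from its mean by more than $L/4$ with probability at most $8N/L^2\le4/(L\theta)$. Otherwise it stays in $[L/2,3L/2]\subseteq[2,2L]$.

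Thus (18) bounds the averaged law below by $1-o(1)$ times the reference law, on a set of reference probability $1-o(1)$. The two laws are within $o(1)$ in total variation. Discarding the labels proves property 2. ∎

*Proof of Theorem 4.* First suppose $B\ge2\log n$. Compare two experiments.

- The model is $\pi_1$, the pair $(Q,\mu)$ is drawn as in Lemma 5, and the kernel is $(1-2\kappa)I+2\kappa Q$.
- The model is $\pi_0$, the start is $\pi_0$, and the kernel is $(1-2\kappa)I+2\kappa Q_0$, where $Q_0(x,\cdot)=\pi_0$.

Every realization is reversible, satisfies both assumptions and has a $B$-warm start. In both experiments, the trajectory arises from the underlying $Q$-chain or $Q_0$-chain by inserting independent holding times with the same law. By Markov's inequality, it uses more than $N$ underlying states with probability at most $2\kappa T/N$.

If $T\le N/(20\kappa)$, the two trajectory laws are therefore within $1/10+o(1)<1/3$ in total variation. The two values of $J_{12}$ differ by $3\epsilon$, so a successful estimator would force this distance to be at least $1/3$. Hence $T>N/(20\kappa)\ge cB/(\kappa\epsilon^2)$.

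Now suppose $B<2\log n$. We use the single-edge family of [17]. Choose a uniformly random pair, give it coupling $\theta$, and set all other parameters to zero. Start in stationarity, and at each step resample the whole configuration with probability $\kappa$.

The data contain at most $1+\kappa T$ independent draws in expectation, and the resampling times are independent of the edge. Each draw has KL divergence $\theta\tanh\theta-\log\cosh\theta\le\theta^2/2$ from the uniform law. A successful estimator identifies the edge, so Fano's inequality gives
$$\tfrac23\log\tbinom n2\le(1+\kappa T)\theta^2/2+\log2.$$
Hence $T\ge c\log n/(\kappa\epsilon^2)$.

In each case the bound obtained is at least a constant times $(B+\log n)/(\kappa\epsilon^2)$. In both constructions the competing models are $3\epsilon$-identifiable and have different graphs. This proves the statement about graph recovery. ∎

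### A.6 Forgetting Rates of Standard Samplers

We couple copies started at $x$ and $x^{\oplus i}$, for an Ising model of width at most $\lambda$.

**Cluster updates.** Swendsen–Wang opens each edge with $J_{jl}x_jx_l>0$ independently with probability $1-e^{-2|J_{jl}|}$. It then keeps or flips each cluster, with probabilities proportional to the external-field weights of the two outcomes. This preserves $\pi$ [21].

Use the same coin for each edge in both copies. With probability $\prod_je^{-2|J_{ij}|}\ge e^{-2\lambda}$, all coins at $i$ say "closed". The copies then have the same clusters, $\{i\}$ is one of them, and all other spins agree. So the outputs can be made equal. The single-cluster version resamples only the cluster of a uniformly random vertex, and that vertex is $i$ with probability $1/n$.

**Gibbs updates.** While the copies differ only at $i$, an optimally coupled update at $j\ne i$ disagrees with probability at most $\tanh|J_{ij}|$. An update at $i$ makes the copies agree.

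In a sweep, they therefore meet with probability at least $\prod_j(1-\tanh|J_{ij}|)\ge e^{-2\lambda}$. In continuous time, new disagreements appear at rate at most $\lambda$, and $i$ is updated at rate one. The copies meet by time $\Delta$ with probability at least $\int_0^\Delta e^{-(1+\lambda)t}dt$.

A heat-bath update of a block chosen independently of the state makes the copies agree whenever the block contains $i$. Similarly, a heat-bath Kawasaki update of $\{i,j\}$ makes $x$ and $\sigma_{ij}x$ agree.

**General single-flip processes.** The total jump rate is at most $n$. In time $1/n$, the process from $x$ makes exactly one jump, at $i$, with probability at least $r/(en)$. The process from $x^{\oplus i}$ makes no jump with probability at least $1/e$. Both laws thus give mass at least $r/(en)$ to $x^{\oplus i}$.

### A.7 Support Results

Let $\gamma_0=10^{-5}$, and let $|v|$ denote Hamming weight. The next lemma is the standard expander-code construction [18].

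**Lemma 6 (Expanding Checks).** *For every large $r$ there is $H\in\mathbb F_2^{r\times2r}$, with at most $5$ ones per column and $10$ per row, such that $|Hv|\ge|v|$ whenever $|v|\le\gamma_0r$.*

*Proof.* Take $2r$ left vertices with $5$ stubs each and $r$ right vertices with $10$ stubs each. Match the stubs uniformly at random.

Expose in turn the stubs of a left set of size $j\le\gamma_0r$. Each lands on an already reached right vertex with conditional probability at most $50j/(10r-5j)\le10j/r$. Having fewer than $3j$ neighbours requires at least $2j$ such repeats. So the probability that some set of size $j$ has fewer than $3j$ neighbours is at most
$$\binom{2r}j2^{5j}(10j/r)^{2j}\le(6400\,e\,j/r)^j\le5^{-j}.$$
These bounds sum to less than one, so some matching has no such set.

A set with $5j$ edges and at least $3j$ neighbours has at least $j$ neighbours that receive exactly one edge. Let $H$ record the edge multiplicities modulo two. ∎

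**Lemma 7 (Many Small Cells).** *For every large $n$ there are an Ising model $\rho$ on $n-2$ spins and a set $\mathcal G$ satisfying (14). The model has degree at most $60$ and width bounded by an absolute constant. Its nonzero couplings have magnitude at least one.*

*Proof.* Let $r=\lfloor(n-2)/5\rfloor$ and take $H$ from Lemma 6. Use $2r$ bits $v$. For each row $l$, use three further bits to encode an integer $u_l\in\{0,\ldots,7\}$ in binary. Any remaining spins are free.

Put $\eta_0=\gamma_0/8$ and $\zeta=e^{-2/\eta_0}$, and define $\beta_0$ by $8e^{-\beta_0}=\zeta$. Let
$$\rho\propto\exp\Big(-\beta_0\sum_{l=1}^r\Big(\sum_jH_{lj}v_j-2u_l\Big)^2\Big),$$
where the inner sums are over the integers. The exponent is quadratic in the bits, so $\rho$ is an Ising model in $\pm1$ coordinates. Each bit occurs in at most $5$ terms, each involving at most $13$ bits. This gives the degree and width bounds. The couplings are integer multiples of $\beta_0/4\ge1$.

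Sum out the $u_l$. A row with even sum contributes a factor in $[1,1+\zeta]$, and a row with odd sum contributes at most $\zeta$. The kernel of $H$ has at least $2^r$ elements, each of weight at least one. Thus the marginal of $v$ satisfies
$$\rho(v)\le2^{-r}e^{\zeta r}\zeta^{|Hv|}.\tag{19}$$
Let $\mathcal G$ be the set of configurations with $|Hv|\le\eta_0r$. Since $\zeta\le1/10$, (19) gives $\rho(\mathcal G^c)\le2^re^{r/10}e^{-2r}\le e^{-r}$.

On $\mathcal G^+$ we have $|Hv|\le\eta_0r+5\le2\eta_0r$. Any two of its points therefore satisfy $|H(v+v')|\le\gamma_0r/2$. By Lemma 6, $|v+v'|$ is either at most $\gamma_0r/2$ or greater than $\gamma_0r$. One flip cannot cross this gap. So the $v$-parts of a cell lie in a Hamming ball of radius $\gamma_0r/2$.

That ball has at most $(4e/\gamma_0)^{\gamma_0r/2}\le e^{r/10}$ points. By (19), the cell has mass at most $2^{-r}e^{r/5}\le e^{-0.49r}$. For large $n$, both this bound and $e^{-r}$ are at most $e^{-n/20}$. ∎

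## B Related Work

**Learning from dynamics.** The results of [3, 4, 5] use Glauber dynamics with observed update attempts. The closest work is [6]. From continuously observed flips, it recovers a degree-$d$ Ising graph in continuous time $\mathrm{poly}(d)\log n$ and the parameters in time $\tilde O(2^d)\log n$. Mixing-free results for Gaussian models [10, 11] also concern Glauber dynamics. These methods use the timing of individual updates, and in [5] this gives running time $\tilde O(n^2)$ for bounded-degree fields of any fixed order. Our estimator discards timing and has running time $n^{O(k)}$, but it applies when individual updates are unobserved or change many spins.

**Metastability.** Jayakumar et al. [7] prove that pseudo-likelihood works on independent samples from a strongly metastable distribution. Their chain must be reversible, and their error bound depends on a lower bound for the probability of changing exactly one spin. For Swendsen–Wang this probability can be $2^{-n}$. Liu et al. [9] show that the law of a reversible chain at a random time is locally stationary. Both papers concern distributions, whereas Lemma 1 controls the empirical measure of one dependent path.

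**Techniques.** Bounding exponential moments by the norm of a tilted transition operator is classical [12]. León and Perron [13] compare a chain with a mixture of the identity and perfect resampling. Lemma 2 makes a similar comparison with resampling inside one orbit, using a splitting in the style of [15]. Paying for a non-equilibrium start in order to obtain local equilibrium is a standard step in hydrodynamic limits [14]. The passage from prediction error to coefficients follows the pattern of [1, 2].

In the lower bound, expansion [18] and the clustering of low-energy states of sparse parity systems (see, for example, [19]) are known ingredients. Hiding a change of distribution in a random subset appears in the impossibility result for unknown truncation in [20]. The geometric levels in Lemma 5 make this hiding compatible with local forgetting, and they yield the sharp length $B/\epsilon^2$.
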